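# Z-dependence in optimal pair matching: the leading bias term and its consequences for covariate-adaptive randomization inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariate-adaptive randomization inference corrects for inexact matching by permuting treatment within pairs according to propensity odds. It regards the pairs as fixed although treatment was used to choose them, a discrepancy known as $Z$-dependence. We compute the first-order effect of $Z$-dependence when $N$ independent units with $d$ covariates are optimally pair matched on squared distance. We assume a smooth positive covariate density on a box or smooth convex body, a smooth propensity score below $1/2$ that almost surely avoids a certain countable set, and a smooth outcome regression subject to a boundary condition. For $d\ge4$, $N^{2/d}$ times the bias converges, and we identify the limit in terms of one convex function. It involves the gradient of the control density, which covariate-adaptive inference omits. Consequently, if the propensity score is positive and the covariate density is not proportional to one particular increasing function of it, there is a smooth outcome for which the test with the *true* score has limiting Type I error above the nominal level when $d=4$ and equal to one when $d\ge5$. If instead the score exceeds $1/2$ with positive probability, the error can tend to one in every dimension. Under the first set of assumptions, a random-splitting correction removes the leading bias term and restores the level when $d=4$. **Keywords:** causal inference, optimal matching, permutation test, propensity score, $Z$-dependence.

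## 1 Introduction

### 1.1 Pairs that depend on treatment

A matched observational study is usually analyzed as a paired experiment, with a fair coin deciding which member of each pair is treated. Paired units are never identical, so the coin is not fair. Pimentel and Huang (2022) proposed weighting it by the propensity odds of the two units. Their covariate-adaptive test is exact when the propensity score is known and the pairs can be regarded as fixed.

In practice an algorithm chooses the pairs after seeing who was treated, and exchanging the labels in a pair could have led to a different match. Pimentel and Huang called this $Z$-dependence. They saw it inflate Type I error in simulations and left its analysis open. To know how much it matters, one must compare the bias that their model predicts with the bias that matching actually produces. For multivariate optimal matching, the second quantity has not been available, because all treated units compete for the same controls.

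We compute both quantities under the smoothness, boundary and genericity conditions of Section 2.3. The competition is summarized by a price: the cost of matching one more treated unit at a given covariate value. Matched controls lie, on average, on the cheaper side of their treated partners. The price rises with the propensity score, but it also rises wherever the data are sparse, and no propensity adjustment can see the second effect. As a result, $Z$-dependence is generically of the same order as the bias that the adjustment is meant to remove.

Section 2 gives the framework and reviews earlier work. Section 3 identifies the leading bias term and the part of it that covariate-adaptive inference misses. Section 4 derives limiting Type I error rates, Section 5 gives a correction, and Section 6 discusses limitations. Proofs are in the appendix.

## 2 Formal framework and problem setup

### 2.1 Optimal matching and two randomization tests

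Consider $N$ independent copies of $(X,Z,Y(0),Y(1))$. The covariate $X\in\mathbb R^d$ has density $f$, the propensity score is $\lambda(x)=P(Z=1\mid X=x)$, and $d$ is fixed. Write
$$a=\lambda f,\qquad b=(1-\lambda)f,\qquad t=a/b,\qquad \eta=\log t .$$
Thus $a$ and $b$ are the intensities of treated and control units, and $t$ is the propensity odds. We condition on the number $K$ of treated units, regarded as any deterministic sequence with $K/N\to\int a$. Limits of probabilities then hold unconditionally as well.

Optimal pair matching (Rosenbaum 1989) gives each treated unit $X_k$ a distinct control $X_k'$ so as to minimize $\sum_k|X_k-X_k'|^2$. Squared Mahalanobis distance with a fixed matrix reduces to this case by a linear change of variables. Let $D_k$ be the treated-minus-control outcome difference in pair $k$, and let $T=K^{-1}\sum_kD_k$.

To test the sharp null hypothesis $Y(1)=Y(0)$, one compares $T$ with the distribution of $K^{-1}\sum_kS_kD_k$, where the $S_k$ are independent random signs. The uniform test takes $ES_k=0$. The covariate-adaptive test with the true propensity score takes
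$$ES_k=m_k=\tanh\frac{\eta(X_k)-\eta(X_k')}{2}.$$
Both tests reject at level $\alpha\in(0,1)$ for large values of $T$.

### 2.2 What is known about the bias that matching leaves

For matching *with* replacement, Abadie and Imbens (2006) found the leading bias term, of order $N^{-2/d}$, when the treated units lie in the interior of the support of the controls. Their calculation handles each treated unit separately, which is impossible without replacement. For matching without replacement, Abadie and Imbens (2012) assume that the bias is negligible. Sävje (2022) showed that it need not even vanish when propensity scores exceed $1/2$, and Guo and Rothenhäusler (2023) showed that the uniform test can then fail.

The closest work is Jin (2026). For propensity scores below $1/2$, it bounds the expected bias of optimal matching by $N^{-2/d}$ times a power of $\log N$ and proves that the uniform test is valid for $d\le3$. For each $d\ge4$ it also constructs an example with bias of order $N^{-2/d}$. We know of no result that identifies the limit, or shows that it exists. Bounds on the order cannot decide whether the covariate-adaptive correction works, since the correction has the same order.

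Pashley et al. (2021) observed that a proper conditional analysis must account for the matching algorithm. Pimentel and Yu (2024) gave such an analysis for optimal matching on a univariate score.

### 2.3 The local cost of matching

Place treated and control points in $[0,L]^d$ by independent Poisson processes with intensities $t$ and $1$. Let $C_\kappa$ be the least total squared distance of a matching in which any treated point may be left out at penalty $\kappa$. Define
$$\varphi(t)=\lim_{\kappa\to\infty}\lim_{L\to\infty}L^{-d}EC_\kappa,\qquad 0\le t<1 .$$
Lemma 2 shows that $\varphi$ exists, is finite and convex, and satisfies $\varphi(0)=0$ and $\varphi(t)\ge c_dt$. Here $c_d=\Gamma(1+2/d)\,\omega_d^{-2/d}$, where $\omega_d$ is the volume of the unit ball. Define the local cost and the local price by
$$\Phi=b^{1-2/d}\varphi(a/b),\qquad \bar u=\partial\Phi/\partial a=b^{-2/d}\varphi'(a/b),$$
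where $\varphi'$ is the right derivative. Let $\Lambda_d$ be the set of $\ell\in(0,1/2)$ such that $\varphi$ is not differentiable at $\ell/(1-\ell)$. By convexity it is at most countable.

We use the following assumptions.

- **(A1)** The support $\Omega$ of $X$ is a box, or a compact convex body with $C^\infty$ boundary. Both $f$ and $\lambda$ are in $C^1(\Omega)$, with $f>0$, $0\le\lambda<1/2$ and $\lambda\not\equiv0$.
- **(A2)** $P\{\lambda(X)\in\Lambda_d\}=0$. This holds whenever $\lambda(X)$ has no atoms in $(0,1/2)$.
- **(A3)** $Y(0)=g(X)+e$ with $g\in C^2(\Omega)$. Given $X$, the error $e$ is independent of $Z$, with mean zero, continuous positive variance $\sigma^2(X)$ and bounded fourth moment.

We also need one of two boundary conditions.

- **(B1)** $\lambda>0$ on $\Omega$, and the normal derivative of $g$ vanishes on $\partial\Omega$.
- **(B2)** $\lambda$ vanishes near $\partial\Omega$.

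Condition (B2) is the support condition of Abadie and Imbens (2006) and places no further restriction on $g$.

## 3 The leading bias term

### 3.1 The bias that optimal matching produces

Given the covariates and treatments, the bias of $T$ under the null is $K^{-1}\sum_k\{g(X_k)-g(X_k')\}$. Write $\nu=N^{1-2/d}$, and let $\Delta$ denote the Laplacian.

**Theorem 1.** *Suppose that $d\ge4$, that (A1)–(A3) hold, and that (B1) or (B2) holds. Then, in $L^1$,*
$$\frac1\nu\sum_{k=1}^K\{g(X_k)-g(X_k')\}\longrightarrow B(g)=-\frac12\int_\Omega\bar u\,\operatorname{div}(a\nabla g)-\frac1{2d}\int_\Omega\Phi\,\Delta g. \tag{1}$$

The first term reflects the displacement of matched controls toward lower prices. The second reflects their scatter around the treated units, whose second moments turn out to be isotropic. Replacing $\varphi(t)$ by $c_dt$, its value without competition, gives the nearest-neighbor formula. To this order, the whole effect of matching without replacement is therefore carried by one function of the propensity odds.

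The convergence persists in probability if the distance matrix is estimated with error $O_P(N^{-1/2})$; see Section A.4.

### 3.2 The part that covariate-adaptive inference misses

The covariate-adaptive test subtracts $\sum_km_kD_k$ from $\sum_kD_k$. The next result compares this correction with (1).

**Theorem 2.** *Suppose that $d\ge4$ and that (A1)–(A3) and (B1) hold. Then, in $L^1$,*
$$\frac1\nu\sum_km_k\{g(X_k)-g(X_k')\}\longrightarrow A(g)=\frac1{2d}\int_\Omega\Phi\,\nabla g\cdot\nabla\eta. \tag{2}$$
*The residual $\zeta(g)=B(g)-A(g)$ has the following properties.*

*(a) If $\nabla g\cdot\nabla\eta\ge0$ and $\nabla g\cdot\nabla b\le0$ on $\Omega$, then*
$$\zeta(g)\ge\frac{(d+2)c_d}{2d^2}\int_\Omega a\,b^{-2/d}\,|\nabla g\cdot\nabla\log b| .$$

*(b) There is a strictly increasing function $F_d$ on $(0,1/2)$, depending only on $d$, with the following property. Unless $f$ is almost everywhere proportional to $F_d(\lambda)$, some $g\in C^\infty(\Omega)$ satisfying (B1) has $\zeta(g)>0$.*

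The comparison is easiest to read if $\varphi$ is twice continuously differentiable, which the theorem does not require. Integration by parts then gives
$$B(g)=\frac1{2d}\int_\Omega\Phi\,\nabla g\cdot\{\gamma_1\nabla\eta-\gamma_2\nabla\log b\}, \tag{3}$$
where
$$\gamma_1=\frac{d\,t^2\varphi''+t\varphi'}{\varphi}\ge1,\qquad \gamma_2=\frac{2t\varphi'}{\varphi}-1+\frac2d\ge1+\frac2d .$$
The covariate-adaptive model (2) corresponds to $\gamma_1=1$ and $\gamma_2=0$. Thus $Z$-dependence can only strengthen the propensity term, and it always adds a density term with coefficient greater than one.

Part (b) covers two simple cases, subject to (A2). If the covariates are uniform, the correction is wrong for every nonconstant propensity score. If the propensity score is constant, as in a Bernoulli trial, it is wrong for every nonuniform covariate density. In the second case all units share one score, so no other way of weighting units by their scores can help.

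## 4 Assessing the impact on Type I error

### 4.1 When controls are plentiful everywhere

Let $s_0^2=2\int a\sigma^2$, and let $z_{1-\alpha}$ be the standard normal quantile.

**Theorem 3.** *Suppose that (A1)–(A3), (B1) and the sharp null hypothesis hold. The rejection probability of the covariate-adaptive test with the true propensity score converges to*
$$\begin{cases}\alpha,& d\le3,\\ P\{\mathcal N(0,1)>z_{1-\alpha}-\zeta(g)/s_0\},& d=4,\\ 1,& d\ge5\text{ and }\zeta(g)>0,\\ 0,& d\ge5\text{ and }\zeta(g)<0.\end{cases}$$
*The same limits hold for any estimate $\hat\eta$, built without outcomes, such that $\sup_\Omega|\nabla\hat\eta-\nabla\eta|=o_P(1)$. They hold for the uniform test with $B(g)$ in place of $\zeta(g)$.*

The conclusion for the uniform test with $d\le3$ is due to Jin (2026), on the cube and without a boundary condition. In this setting the propensity correction is therefore asymptotically unnecessary for $d\le3$. For $d\ge4$ it is insufficient, outside the exceptional family of Theorem 2(b). The guarantees of Pimentel and Huang (2022) are not contradicted, since they take the matched sets as fixed.

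### 4.2 When controls are scarce somewhere

A main motivation for covariate-adaptive inference was the setting of Sävje (2022), in which pair discrepancies do not shrink. There the failure occurs in every dimension. The next result does not use (A1)–(A3).

**Theorem 4.** *Let $d\ge1$, and let $X$ have a density and a finite second moment. Let $\lambda:\mathbb R^d\to(0,1)$ be continuous, with $E\lambda(X)<1/2$ and $P\{\lambda(X)>1/2\}>0$. Suppose that $Y(1)=Y(0)=g(X)+e$, where $E(e\mid X,Z)=0$ and $E(e^2\mid X,Z)$ is bounded.*

*(a) For some smooth compactly supported $g$, the covariate-adaptive test with the true propensity score rejects with probability tending to one.*

*(b) Suppose that the first coordinate $X^{(1)}$ is independent of the others and that $\lambda$ is an increasing function of it alone. Then the same conclusion holds for every continuous, strictly increasing, square-integrable $g(X^{(1)})$.*

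Part (b) includes the linear and cubic populations in the simulations of Pimentel and Huang (2022), although they matched on a robust variant of the Mahalanobis distance.

## 5 Removing the leading term by random splitting

The existence of the limit in Theorem 1 can be used without knowing $\varphi$. Split the treated units at random into $J$ groups of nearly equal size, and do the same for the controls. Match optimally within each of the $J$ resulting subsamples, and let $T_J$ be the mean difference over all these pairs. Splitting multiplies the leading bias term by $J^{2/d}$, which suggests
$$\widetilde T=T-\frac{T_J-T}{J^{2/d}-1}.$$
This is a generalized jackknife in the sense of Schucany et al. (1971).

**Theorem 5.** *Assume the conditions of Theorem 1, and let $Y(1)=Y(0)+\tau$. If $J\to\infty$ and $N/J\to\infty$, then*
$$\widetilde T-\tau=\frac1K\sum_k(e_k-e_k')+o_P(N^{-2/d}),$$
*where $e_k,e_k'$ are the errors in pair $k$ of the original match. If $d=4$, comparing $\widetilde T$ with the uniform permutation distribution of $T$ gives a test of $\tau=0$ with limiting Type I error $\alpha$.*

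The correction uses no model for treatment or outcome, and it leaves the leading noise term unchanged. For $d\ge5$ we show only that it reduces the order of the bias, which does not by itself give a valid test.

## 6 Discussion

The covariate-adaptive model describes pairs whose formation carries no information about which member was treated. Optimal matching does not produce such pairs, and under our assumptions the difference appears in the leading term of the bias. Better estimation of the propensity score cannot remove it. This supports methods that account for the algorithm (Pimentel and Yu 2024) or that also adjust outcomes (Guo and Rothenhäusler 2023).

Several questions remain. First, when neither boundary condition holds, pairs near $\partial\Omega$ can contribute at order $N^{-2/d}$, and we have not identified that contribution. Secondly, we have no closed form for $\varphi$ and have not shown that $\Lambda_d$ is empty. Thirdly, a rate of convergence in Theorem 1 would be needed to extend the test of Theorem 5 beyond $d=4$. Finally, our results concern squared distance with all treated units retained. Calipers, exact-matching blocks and greedy algorithms need separate analysis.

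## References

Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica* 74, 235–267.

Abadie, A. and Imbens, G. W. (2012). A martingale representation for matching estimators. *JASA* 107, 833–843.

Ahuja, R. K., Magnanti, T. L. and Orlin, J. B. (1993). *Network Flows*. Prentice Hall.

Barthe, F. and Bordenave, C. (2013). Combinatorial optimization over two random point sets. *Séminaire de Probabilités XLV*, 483–535.

Guo, K. and Rothenhäusler, D. (2023). On the statistical role of inexact matching in observational studies. *Biometrika* 110, 631–644.

Jin, Y. (2026). When does inexact matching ensure balance and inference without adjustment? arXiv:2610.10873.

Pashley, N. E., Basse, G. W. and Miratrix, L. W. (2021). Conditional as-if analyses in randomized experiments. *Journal of Causal Inference* 9, 264–284.

Pimentel, S. D. and Huang, Y. (2022). Covariate-adaptive randomization inference in matched designs. arXiv:2207.05019.

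Pimentel, S. D. and Yu, R. (2024). Re-evaluating the impact of hormone replacement therapy on heart disease using match-adaptive randomization inference. arXiv:2403.01330.

Rosenbaum, P. R. (1989). Optimal matching for observational studies. *JASA* 84, 1024–1032.

Sävje, F. (2022). On the inconsistency of matching without replacement. *Biometrika* 109, 551–558.

Schucany, W. R., Gray, H. L. and Owen, D. B. (1971). On bias reduction in estimation. *JASA* 66, 524–533.

Shapley, L. S. (1962). Complements and substitutes in the optimal assignment problem. *Naval Research Logistics Quarterly* 9, 45–48.

Villani, C. (2009). *Optimal Transport: Old and New*. Springer.

## A Appendix

We first find the limit of the optimal cost, and then use convexity to obtain the limit of the marginal price. The bias is recovered by moving the treated units slightly. The cutting argument in Lemma 2 is standard for Euclidean matching functionals (Barthe and Bordenave 2013). Reading imbalance from a perturbed optimal value, with fluctuations controlled by the Efron–Stein inequality, follows Jin (2026).

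### A.1 Prices and their tails

For finite sets $\mathcal T,\mathcal C\subset\Omega$ of treated and control points, let $C_\kappa(\mathcal T)$ be the optimal cost with penalty $\kappa$ for each unmatched treated point. We suppress $\mathcal C$ from the notation. Put $C=C_{\kappa_0}$, where $\kappa_0=1+\operatorname{diam}(\Omega)^2$. When $|\mathcal T|\le|\mathcal C|$, this is the cost of optimal pair matching. The *price* at $x$ is
$$u(x)=u(x;\mathcal T)=C(\mathcal T\cup\{x\})-C(\mathcal T)\in[0,\kappa_0].$$

Shapley (1962) proved that the value of a maximum-weight bipartite matching is submodular in the set of vertices on one side. With weights $(\kappa-|x-y|^2)_+$, this says that $C_\kappa$ is supermodular in $\mathcal T$. Hence $u(x;\mathcal T)$ increases with $\mathcal T$, and for any set $\mathcal D$ of additional treated points,
$$\sum_{x\in\mathcal D}u(x;\mathcal T)\le C(\mathcal T\cup\mathcal D)-C(\mathcal T)\le\sum_{x\in\mathcal D}u(x;\mathcal T\cup\mathcal D\setminus\{x\}). \tag{4}$$

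We will add, delete and move points, so we need a slightly wider class of samples. Let $0\le a<b$ be continuous on $\Omega$. A sequence of samples *has intensities* $(a,b)$ if:

- it consists of $O(N)$ independent points, each possibly absent, with uniformly bounded sub-probability densities;
- the treated densities sum to $N\{a+o(1)\}$ and the control densities to $N\{b+o(1)\}$, uniformly on $\Omega$.

Lemmas 1–4 hold for every such sequence. They therefore hold uniformly over families satisfying this definition with common bounds, such as the samples obtained by deleting one point. Below, $c$ and $c'$ are positive constants that may change from line to line.

**Lemma 1.** *For all large $N$ and all $R>0$, $\ \sup_{x\in\Omega}P\{u(x)>R^2\}\le c'\exp(-cNR^d)$. In particular, every moment of $N^{2/d}u(x)$ is bounded uniformly in $x$.*

*Proof.* Only $R\le\sqrt{\kappa_0}$ matters, and $|\mathcal T|<|\mathcal C|$ except with probability $c'e^{-cN}$. Assume this inequality and fix an optimal matching.

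Set $p_y=0$ for an unused control $y$. For a used control, let $p_y$ be the least net cost of a chain that moves the partner of $y$ to another control, moves that control's partner in turn, and ends at an unused control. By optimality, chains and cycles have nonnegative cost, so $p_y\ge0$. An optimal matching with one more treated point is obtained from a shortest augmenting path (Ahuja et al. 1993, §9.7). Thus
$$u(x)=\min_{y\in\mathcal C}\{|x-y|^2+p_y\}.$$
For a matched pair $(x,y)$, conditioning on the first move of the chain gives $p_y=u(x)-|x-y|^2$. It follows that $r=\sqrt u$ is $1$-Lipschitz, vanishes at unused controls, and satisfies
$$r(x)^2\ge r(y)^2+|x-y|^2\quad\text{for every matched pair }(x,y). \tag{5}$$

Choose $\theta>1$ with $a\le\theta^{-3}b$, and put $\mu(E)=\theta^{-3}\int_Eb$. For each dyadic $h\le\sqrt{\kappa_0}$, fix a partition of $\Omega$ into cells of diameter at most $h$ and volume at least $ch^d$. The Voronoi cells of a maximal $h/2$-separated set will do. Call a cell $E$ *good* if it has at most $\theta N\mu(E)$ treated points and at least $\theta^2N\mu(E)$ controls. By Chernoff's bound, a cell is bad with probability at most $2e^{-cNh^d}$.

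Suppose $r(x_*)>R$, and fix a small $\epsilon\le1/4$. Let $x_0$ maximize $r(x)-\epsilon|x-x_*|$, and put $\rho=r(x_0)$. Then
$$\rho>R,\qquad |x_0-x_*|\le\rho/\epsilon,\qquad r(x)\le\rho+\epsilon|x-x_0|.$$
The function $\psi(x)=r(x)-2\epsilon|x-x_0|$ is $2$-Lipschitz. The set $\{\psi\ge\rho/2\}$ lies within distance $\rho/(2\epsilon)$ of $x_0$, and on it $\rho/2\le r\le3\rho/2$. Every control $y$ in this set therefore has a partner $x$. By (5) and the Cauchy–Schwarz inequality, $r(x)\ge\sqrt{1-4\epsilon^2}\,r(y)+2\epsilon|x-y|$. Hence
$$\psi(x)\ge\psi(y)-4\epsilon^2r(y)\ge\psi(y)-6\epsilon^2\rho .$$

Take the dyadic $h\in(\epsilon^2\rho/2,\epsilon^2\rho]$, and set
$$E_j=\{\psi\ge3\rho/4-10j\epsilon^2\rho\},\qquad 0\le j\le j_*=\lfloor1/(40\epsilon^2)\rfloor .$$
For $j<j_*$, each control in a cell meeting $E_j$ is matched to a treated point whose cell lies inside $E_{j+1}$. If all these cells are good, counting gives $\theta^2\mu(E_j)\le\theta\mu(E_{j+1})$. Since $E_0$ contains all points of $\Omega$ within $\rho/8$ of $x_0$, we obtain
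$$\theta^{j_*}\le\mu(E_{j_*})/\mu(E_0)\le c'\epsilon^{-d},$$
with $c'$ independent of $\epsilon$. Fix $\epsilon$ small enough that this is false.

Consequently, for some dyadic $h>\epsilon^2R/2$, there is a bad cell within distance $4h/\epsilon^3$ of $x_*$. The number of such cells at each scale is bounded. Summing over scales proves the claim when $NR^d\ge1$, and otherwise it is trivial. ∎

### A.2 The optimal cost and the shape of pair differences

Let $C^W_\kappa$ be the penalized optimal cost when a pair $(x,y)$ costs $(x-y)^\top W(x)(x-y)$. Here $W$ is a continuous field of positive definite matrices. Put $\kappa_N=\kappa N^{-2/d}$.

**Lemma 2.** *The function $\varphi$ has the properties stated in Section 2.3, and $C/\nu\to\int\Phi$ in $L^1$. Moreover, $C^W_{\kappa_N}/\nu$ converges in $L^1$ to a constant, which increases to $\int(\det W)^{1/d}\Phi$ as $\kappa\to\infty$.*

*Proof.* An optimal penalized matching uses no pair longer than $c'\sqrt\kappa$. If we cut the domain into pieces and match separately in each, the cost therefore increases by at most $\kappa$ times the number of treated points within $c'\sqrt\kappa$ of a cut.

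Take Poisson processes with constant $a,b,W$, and let $e_L$ be the expected cost per unit volume on $[0,L]^d$. Cutting a larger cube of side $L'$ into cubes of side $L$ and a remainder gives
$$|e_{L'}-e_L|\le c_\kappa(1/L+L/L').$$
Hence $e_L$ has a limit $\Phi_\kappa^W(a,b)$, with error at most $c_\kappa/L$, locally uniformly in the parameters. The same argument gives the same limit on dilates of any convex body. Changes of variables give
$$\Phi^I_\kappa(sa,sb)=s^{1-2/d}\Phi^I_{\kappa s^{2/d}}(a,b),\qquad \Phi^W_\kappa(a,b)=w\,\Phi_\kappa^I(a/w,b/w),\quad w=(\det W)^{1/2}.$$
As $\kappa\to\infty$, therefore, $\Phi^W_\kappa$ increases to $(\det W)^{1/d}b^{1-2/d}\varphi(a/b)$.

The second derivative of a Poisson expectation in its intensity is an integral of expected second differences. These are nonnegative by supermodularity, so $\varphi$ is convex. Clearly $\varphi(0)=0$. Each treated point costs at least the smaller of $\kappa$ and its squared distance to the nearest control. For a unit Poisson process that squared distance has mean $c_d$, so $\varphi(t)\ge c_dt$.

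Now take a sample with intensities $(a,b)$, and cut $\Omega$ into cubes of side $LN^{-1/d}$. The cubes meeting $\partial\Omega$ contribute $o(\nu)$ to $EC^W_{\kappa_N}$. In each other cube, $W$ is constant up to a factor $1+o(1)$. The rescaled sample there is within $o(1)$ in total variation of homogeneous Poisson processes, and its counts have bounded second moments. Letting $N\to\infty$ and then $L\to\infty$ gives $EC^W_{\kappa_N}/\nu\to\int\Phi_\kappa^W$. Adding or deleting one point changes the cost by at most $\kappa_N$, so the Efron–Stein inequality bounds the variance of $C^W_{\kappa_N}/\nu$ by $O(1/N)$.

Finally, restore the treated points left out by the penalized matching and apply (4):
$$0\le C-C_{\kappa_N}\le\sum_{x\in\mathcal T}\{u(x;\mathcal T\setminus\{x\})-\kappa_N\}_+ .$$
By Lemma 1, the right side has expectation at most $c'\nu\int_\kappa^\infty\exp(-cs^{d/2})\,ds$. This proves that $\int\Phi<\infty$ and that $C/\nu\to\int\Phi$ in $L^1$. Taking constant intensities shows that $\varphi(t)<\infty$ for $t<1$. ∎

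**Lemma 3.** *Consider matchings of all treated points with cost $C+o_P(\nu)$, and write $\xi_k=X_k-X_k'$. For every continuous matrix-valued function $H$ on $\Omega^2$,*
$$\frac1\nu\sum_k\xi_k^\top H(X_k,X_k')\,\xi_k\longrightarrow\frac1d\int\Phi(x)\operatorname{tr}H(x,x)\,dx$$
*in probability. For the optimal matching the convergence is in $L^1$.*

*Proof.* We may take $H$ symmetric. Suppose first that it depends only on its first argument, and call the left side $Q_N$. For small $s$ the matching is feasible for the problem with $W=I+sH$. Lemma 2 gives
$$sQ_N\ge\int\{\det(I+sH)^{1/d}-1\}\Phi-o_P(1).$$
Divide by $s$ and let $s\to0$ from both sides. This proves the claim in this case.

For general $H$, uniform continuity leaves only the pairs with $|\xi_k|>\delta$ to control, for each fixed $\delta>0$. For large $N$,
$$\sum_k|\xi_k|^2\,1\{|\xi_k|>\delta\}\le2\sum_k(|\xi_k|^2-\kappa_N)_+\le2\Big(\sum_k|\xi_k|^2-C_{\kappa_N}\Big).$$
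After division by $\nu$, the right side tends to zero as $N\to\infty$ and then $\kappa\to\infty$. For the optimal matching, $|Q_N|\le c'C/\nu$, which is uniformly integrable. ∎

### A.3 Convergence and stability of prices

In this subsection, assume that $\varphi$ is differentiable at $a(x)/b(x)$ for almost every $x$ with $a(x)>0$. This is (A2).

**Lemma 4.** *If $w$ is continuous and vanishes wherever $a$ does, then $N^{2/d}\int uw\to\int\bar uw$ in $L^1$.*

*Proof.* We may take $w\ge0$. For small $\delta>0$, let $\mathcal D$ consist of $N$ further independent treated points, each with sub-probability density $\delta w$. By (4),
$$\delta N\int uw\le E\{C(\mathcal T\cup\mathcal D)-C(\mathcal T)\mid\mathcal T,\mathcal C\}.$$
By Lemma 2, the right side divided by $\nu$ converges in $L^1$ to $\int\{\Phi(a+\delta w,b)-\Phi(a,b)\}$. Letting $\delta\to0$ gives
$$E\Big(N^{2/d}\int uw-\int\bar uw\Big)_+\to0. \tag{6}$$

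For a lower bound, put $w_L=\min(w,La)$. Delete each treated point $x$ independently with probability $\delta w_L(x)/a(x)$, taken as zero where $a=0$. Call the deleted set $\mathcal D$. By (4), independence and the monotonicity of prices,
$$E\{C(\mathcal T)-C(\mathcal T\setminus\mathcal D)\}\le E\sum_{x\in\mathcal D}u(x;\mathcal T\setminus\{x\})\le\delta N\,E\int u\,\{w_L+o(1)\}.$$
Apply Lemmas 1 and 2, and let $\delta\to0$ and then $L\to\infty$. By differentiability, $\liminf N^{2/d}E\int uw\ge\int\bar uw$. Together with (6), this proves the lemma. ∎

**Lemma 5.** *Let $S=S_N:\Omega\to\Omega$ satisfy $\sup|S(x)-x|=o(N^{-1/d})$ and carry $a(x)\,dx$ to a measure with density $a+o(1)$, uniformly. Suppose that both $(\mathcal T,\mathcal C)$ and $(S\mathcal T,\mathcal C)$ have intensities $(a,b)$. Put $\tilde u(x)=u(Sx;S\mathcal T)$. Then*
$$E\int(\tilde u-u)^2a=o(N^{-4/d}).$$

*Proof.* Add an independent set $\mathcal D$ as in the first part of Lemma 4, with $w=a$. For every $\mathcal T'\subset\mathcal T\cup\mathcal D$, Minkowski's inequality gives
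$$\big|C(S\mathcal T')^{1/2}-C(\mathcal T')^{1/2}\big|\le|\mathcal T'|^{1/2}\sup|S(x)-x|=o(\nu^{1/2}).$$
Also $C(\mathcal T')\le C(\mathcal T\cup\mathcal D)$. Hence $\mathcal E=\max_{\mathcal T'}|C(S\mathcal T')-C(\mathcal T')|$ has expectation $o(\nu)$.

Let $\mathcal D'=\{x\in\mathcal D:\tilde u(x)>u(x)\}$. By (4) and the monotonicity of prices,
$$\sum_{\mathcal D'}\tilde u\le C(\mathcal T\cup\mathcal D')-C(\mathcal T)+2\mathcal E,\qquad \sum_{\mathcal D\setminus\mathcal D'}u\le C(\mathcal T\cup\mathcal D)-C(\mathcal T\cup\mathcal D').$$
Add these inequalities and take expectations. Letting $N\to\infty$ and then $\delta\to0$ gives
$$\limsup N^{2/d}E\int\max(u,\tilde u)\,a\le\int\bar ua .$$
By Lemmas 1 and 4, both $N^{2/d}E\int ua$ and $N^{2/d}E\int\tilde ua$ converge to $\int\bar ua$. Since $|\tilde u-u|=2\max(u,\tilde u)-u-\tilde u$, we get $N^{2/d}E\int|\tilde u-u|\,a\to0$. The third-moment bound of Lemma 1 upgrades this to convergence in mean square. ∎

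### A.4 Proof of Theorem 1

Under (B1), let $v=\nabla g$. Under (B2), let $v$ be $\nabla g$ times a smooth cutoff that equals one on the support of $a$ and vanishes near $\partial\Omega$. In both cases the flow $S_s$ of $v$ maps $\Omega$ onto itself, and $S_s(x)=x+sv(x)+O(s^2)$. By Liouville's formula it carries the treated density $f_1=a/\int a$ to
$$f_{1,s}=f_1-s\operatorname{div}(f_1v)+o(s),$$
uniformly on $\Omega$. The continuous function $\operatorname{div}(f_1v)$ vanishes wherever $a$ does, because $\nabla a=0$ at such points.

Put $G=\sum_kv(X_k)\cdot\xi_k$ and $V(s)=C(S_s\mathcal T)-C(\mathcal T)$. The original pairs remain feasible after the treated units are moved, so
$$V(s)\le2sG+c'Ns^2. \tag{7}$$
Fix $\delta>0$ and take $s=\pm\delta N^{-2/d}$. We claim that
$$\frac{V(s)}{s\nu}\longrightarrow-\int\bar u\operatorname{div}(av)\quad\text{in }L^1. \tag{8}$$

For the conditional mean, move the treated units one at a time. Let $u_k$ be the price in the sample where units $1,\dots,k-1$ have been moved, unit $k$ is absent, and the others are unmoved. Then
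$$E\{V(s)\mid\mathcal C\}=\sum_{k=1}^KE\Big\{\int u_k\,(f_{1,s}-f_1)\,\Big|\,\mathcal C\Big\}. \tag{9}$$
These samples have intensities $(a,b)$, uniformly in $k$. By Lemmas 1 and 4, expression (9) divided by $s\nu$ converges in $L^1$ to the limit in (8).

For the conditional variance, let $\mathcal T^-$ be the treated sample with one unit deleted. The Efron–Stein inequality and Lemma 5 give
$$E\operatorname{Var}\{V(s)\mid\mathcal C\}\le K\,E\int\{u(S_sx;S_s\mathcal T^-)-u(x;\mathcal T^-)\}^2f_1(x)\,dx=o(N^{1-4/d}). \tag{10}$$
Dividing by $(s\nu)^2=\delta^2N^{2-8/d}$ leaves $o(N^{4/d-1})$, which tends to zero for $d\ge4$. This proves (8).

Divide (7) by $s\nu$ for each sign of $s$. The last term becomes $\pm c'\delta$. Letting $\delta\to0$ shows that
$$G/\nu\longrightarrow-\tfrac12\int\bar u\operatorname{div}(a\nabla g)\quad\text{in }L^1 .$$
By Taylor's theorem,
$$g(x)-g(y)=\nabla g(x)\cdot(x-y)-\tfrac12(x-y)^\top H(x,y)(x-y),$$
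with $H$ continuous and $H(x,x)=\nabla^2g(x)$. Lemma 3 now gives (1). ∎

*Estimated distance.* Suppose the match minimizes $\sum\xi_k^\top\widehat W\xi_k$, where $\widehat W=I+O_P(N^{-1/2})$. Its Euclidean cost is $C\{1+o_P(1)\}$, so Lemma 3 applies. The matrices $\sum\xi_k\xi_k^\top$ for this match and for the Euclidean optimum thus differ by $o_P(\nu)$. Comparing the two objectives shows that the excess Euclidean cost is $o_P(N^{-1/2}\nu)$. This adds $o_P(|s|\nu)$ to the right side of (7) when $d\ge4$, so (1) holds in probability.

### A.5 Proof of Theorem 2

We can write
$$\tanh\frac{\eta(x)-\eta(y)}2\,\{g(x)-g(y)\}=(x-y)^\top H(x,y)(x-y),$$
with $H$ continuous and $H(x,x)=\frac12\nabla\eta\nabla g^\top$. Lemma 3 gives (2).

*Part (a).* Suppose first that $\varphi$ is smooth. By (B1), integration by parts produces no boundary terms, so
$$B(g)=\frac1{2d}\int\nabla g\cdot(d\,a\nabla\bar u+\nabla\Phi).$$
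Since $\nabla t=t\nabla\eta$,
$$d\,a\nabla\bar u=b^{1-2/d}\{d\,t^2\varphi''\nabla\eta-2t\varphi'\nabla\log b\},$$
$$\nabla\Phi=b^{1-2/d}\{t\varphi'\nabla\eta+(1-2/d)\varphi\nabla\log b\}.$$
This gives (3). Convexity and $\varphi(0)=0$ imply $\varphi''\ge0$ and $t\varphi'\ge\varphi$, and hence the stated bounds on $\gamma_1$ and $\gamma_2$. Under the sign conditions,
$$\zeta(g)\ge\frac{d+2}{2d^2}\int\Phi\,|\nabla g\cdot\nabla\log b| . \tag{11}$$

In general, replace $\varphi$ in the definitions of $A$ and $B$ by $\varphi_\epsilon(t)=\int\varphi(st)k_\epsilon(s)\,ds$, where $k_\epsilon$ is a smooth probability density supported in $[1-\epsilon,1]$. This function is convex, smooth on $(0,1)$ and zero at the origin, so (11) holds for it. As $\epsilon\to0$, we have $\varphi_\epsilon\to\varphi$, and $\varphi_\epsilon'\to\varphi'$ at points of differentiability, boundedly on the range of $t$. By (A2) and dominated convergence, (11) holds for $\varphi$. Finally, $\Phi\ge c_d\,ab^{-2/d}$.

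*Part (b).* We first construct $F_d$. Put
$$q(t)=\tfrac12t\varphi'(t)+\tfrac1{2d}\varphi(t).$$
Because $\varphi'\ge c_d$, this function increases with slope at least $c_d/2$. It therefore has a Lipschitz inverse $\iota$ on $(0,q(1-))$, taken constant across the jumps of $q$. Since $q(t-)\ge\varphi(t)/2$,
$$\gamma(s)=\frac{2s}d-\frac{\varphi(\iota(s))}{2d}\ge\frac sd>0 .$$
Let $\Psi$ be a locally Lipschitz function with
$$\Psi'(s)=\frac{1-s\,(\log\iota)'(s)}{\gamma(s)}\quad\text{almost everywhere}.$$
By convexity $q(t)/t$ is nondecreasing. So is $s/\iota(s)$, and therefore so is $\Psi$. Hence
$$F_d(\ell)=\frac{\exp\Psi\{q(\ell/(1-\ell))\}}{1-\ell}$$
is strictly increasing.

Suppose that no smooth $g$ satisfying (B1) has $\zeta(g)>0$. By linearity, $\zeta$ vanishes on all such $g$. Write
$$\zeta(g)=-\int(Q\,\Delta g+R\cdot\nabla g),\qquad Q=b^{1-2/d}q(t),\qquad R=\tfrac12\bar u\nabla a+\tfrac1{2d}\Phi\nabla\eta .$$
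Both $Q$ and $R$ are bounded. Let $g_j$ be an orthonormal basis of Neumann eigenfunctions, with $-\Delta g_j=\mu_jg_j$. For the domains in (A1), these are smooth up to the boundary. Then $\zeta(g_j)=0$ reads
$$\mu_j\langle Q,g_j\rangle=\langle R,\nabla g_j\rangle .$$
The fields $\nabla g_j/\sqrt{\mu_j}$ with $\mu_j>0$ are orthonormal, so $\sum_j\mu_j\langle Q,g_j\rangle^2\le\|R\|_2^2$. Thus $Q$ belongs to the Sobolev space $H^1(\Omega)$. Moreover, $\nabla Q-R$ is orthogonal to every $\nabla g_j$, and hence to the gradient of every function in $H^1(\Omega)$.

Put $\tilde q(x)=q(t(x))=b^{2/d-1}Q$. It belongs to $H^1(\Omega)$ and satisfies $\eta=\log\iota(\tilde q)$. Let $\chi=\Psi(\tilde q)-\log b\in H^1(\Omega)$. Using $\nabla a=a(\nabla\eta+\nabla\log b)$ and the chain rule for Lipschitz functions of a Sobolev function,
$$\nabla Q-R=b^{1-2/d}\{\nabla\tilde q-\tilde q\nabla\eta-\gamma(\tilde q)\nabla\log b\}=b^{1-2/d}\gamma(\tilde q)\nabla\chi .$$
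Orthogonality to $\nabla\chi$ gives $\int b^{1-2/d}\gamma(\tilde q)|\nabla\chi|^2=0$. Thus $\chi$ is constant, and $f=b/(1-\lambda)$ is almost everywhere proportional to $F_d(\lambda)$. ∎

### A.6 Proofs of Theorems 3 and 5

*Theorem 3.* Lemma 2 gives $\sum|\xi_k|^2=O_P(\nu)=o_P(N)$. Hence $\sum m_k^2=o_P(N)$, and (A3) gives
$$N^{-1}\sum_k(1-m_k^2)D_k^2\to s_0^2\ \text{ in probability},\qquad \sum_kD_k^4=O_P(N).$$
By Lyapunov's theorem, the reference distribution of $N^{-1/2}\sum(S_k-m_k)D_k$ converges in probability to $\mathcal N(0,s_0^2)$. The observed value of this quantity is
$$N^{-1/2}\sum_k(1-m_k)(e_k-e_k')+N^{-1/2}\sum_k(1-m_k)\{g(X_k)-g(X_k')\}.$$
Given the covariates and treatments, the first sum has independent centered terms, and it also converges to $\mathcal N(0,s_0^2)$. For $d\ge4$, Theorems 1 and 2 show that the second term equals $N^{1/2-2/d}\{\zeta(g)+o_P(1)\}$. This gives the stated limits.

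For $d\le3$, take $s=\pm\delta N^{-1/2}$ in (7). Bound (9), and the integral in (10), by Lemma 1 alone. This gives $E|G|\le c'(\delta\sqrt N+\nu/\delta)$ for $\delta\le1$. Since $\nu=o(\sqrt N)$ and the terms quadratic in $\xi_k$ are $O_P(\nu)$, the second term above is $o_P(1)$.

Replacing $\eta$ by $\hat\eta$ changes each $m_k$ by $o_P(1)|\xi_k|$, uniformly in $k$. This changes the second sum by $o_P(\nu)$ and leaves the normal limits intact. For the uniform test, set $m_k=0$. ∎

*Theorem 5.* Each subsample has size $(N/J)\{1+o(1)\}$ and satisfies the conditions of Theorem 1. Because the convergence there is in $L^1$, the total imbalance in $g$ over the $J$ subsamples is
$$J(N/J)^{1-2/d}\{B(g)+o_P(1)\}=J^{2/d}\nu\{B(g)+o_P(1)\}.$$
The error terms in $T$ and $T_J$ are both $O_P(N^{-1/2})$, and $\tau$ cancels from their difference. Therefore
$$\frac{T_J-T}{J^{2/d}-1}=\frac\nu KB(g)+o_P(N^{-2/d})+o_P(N^{-1/2}).$$
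Subtracting this from $T$ proves the expansion, since $N^{-1/2}\le N^{-2/d}$. For $d=4$ the remainder is $o_P(N^{-1/2})$. The two normal limits above, with $m_k=0$, then give the level of the test. ∎

### A.7 Proof of Theorem 4

We use two facts about quadratic transport between measures of equal mass with finite second moments (Villani 2009, Theorems 5.10 and 9.4). A plan is optimal if and only if its support is cyclically monotone. If the first marginal has a density, every optimal plan is induced by a map.

Let $\Pi$ be the set of measures on $\mathbb R^d\times\mathbb R^d$ with first marginal $a\,dx$ and second marginal at most $b\,dy$. This set is nonempty, convex and weakly compact, so $\int|x-y|^2d\pi$ has a minimizer on it. Every minimizer is optimal between its own marginals, and hence is induced by a map. The midpoint of two minimizers is also a minimizer, so their maps must agree. The minimizer $\pi^*$ is therefore unique. It is not concentrated on the diagonal, because $a>b$ on a set of positive measure.

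Let $\pi_N=N^{-1}\sum_k\delta_{(X_k,X_k')}$. By the law of large numbers these measures are tight, with all limit points in $\Pi$. Let $b^*$ be the density of the second marginal of $\pi^*$. Retain each control $y$ with probability $b^*(y)/b(y)$, and then add or remove $o_P(N)$ controls to leave exactly $K$. Their empirical measure, normalized by $N$, converges to $b^*dy$ together with its second moment. Matching optimally to these controls therefore costs $N\{\int|x-y|^2d\pi^*+o_P(1)\}$. By lower semicontinuity and uniqueness, $\pi_N\to\pi^*$ weakly in probability.

Define
$$d\pi^\circ=\Big\{1-\tanh\frac{\eta(x)-\eta(y)}2\Big\}\,d\pi^* .$$
For continuous square-integrable $g$,
$$N^{-1}\sum_k(1-m_k)D_k\to\beta(g)=\int\{g(x)-g(y)\}\,d\pi^\circ$$
in probability. Here uniform integrability holds because each unit is used at most once. The reference variance of $\sum S_kD_k$ is at most $\sum D_k^2=O_P(N)$. By Chebyshev's inequality, the p-value tends to zero whenever $\beta(g)>0$.

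*Part (a).* The measure $\pi^\circ$ has the same cyclically monotone support as $\pi^*$, so it is optimal between its own marginals. Its cost is positive, so those marginals differ. Some smooth compactly supported $g$ therefore has $\beta(g)>0$.

*Part (b).* Let $\bar a(w)$ and $\bar b(w)$ be the masses that $a$ and $b$ give to $\{x^{(1)}>w\}$. Let $q_a(s)$ and $q_b(s)$, for $0<s<\int a$, be the corresponding upper quantiles. Under any plan in $\Pi$, the upper quantile of $y^{(1)}$ is at most $q_b$. The cost of the plan is therefore at least $\int(q_a-q_b)_+^2\,ds$.

This bound is attained by coupling $x^{(1)}=q_a(s)$ with $y^{(1)}=\min\{q_a(s),q_b(s)\}$ and leaving the other coordinates unchanged. To see that this plan is feasible, note that $y^{(1)}$ has upper tail $\min(\bar a,\bar b)$. Since $\lambda$ is increasing, $\bar a(w)<\bar b(w)$ implies $\lambda(w)\le1/2$. The second marginal thus has density at most $b$.

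By uniqueness this plan is $\pi^*$. Under it $x^{(1)}\ge y^{(1)}$, with strict inequality on a set of positive mass. Hence $\beta(g)>0$ for every $g$ in part (b). ∎
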